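# Sharp limits of noise reduction for the first principal component of Gaussian data

Claude

*Autonomous unpublished manuscript*

*Abstract:* In high dimensions, the first sample principal component direction can be almost orthogonal to the true direction $h$. Aoshima and Yata showed that, in a strongly spiked eigenvalue (SSE) model, it can still be rescaled so that its squared inner product with $h$ is $1+O_P(n^{-1})$. We determine how small this error can be made. We assume Gaussian data and that the ratio of the second eigenvalue to the first is bounded away from one. The dimension is arbitrary. When the first eigenvalue stays above the phase transition, we find the exact local asymptotic minimax error over all estimators, for truncated quadratic loss. An explicit rescaling attains it and yields asymptotically exact confidence sets for $h$. In this range, the noise-reduction estimator has the optimal rate if and only if the SSE condition holds. When the first eigenvalue stays below the phase transition, no estimator has a squared inner product tending to one uniformly over the model, even if all eigenvalues are known.

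## 1. Introduction

When the dimension is much larger than the sample size, sample eigenvectors are poor estimates of population eigenvectors. A procedure that uses them has to correct for their error, and so has to know how large that error is.

Let $x_1,\dots,x_{n+1}$ be i.i.d. as $N_p(\mu,\Sigma)$, where $\Sigma=\sum_{j=1}^p\lambda_jh_jh_j^T$, $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$, and $H=[h_1,\dots,h_p]$ is orthogonal. Write $h=h_1$. Limits are taken as $n\to\infty$, and $p\ge2$ and $\Sigma$ may depend on $n$ in any way. Let $\ell_1\ge\dots\ge\ell_n$ be the $n$ largest eigenvalues of $S=\sum_l(x_l-\bar x)(x_l-\bar x)^T$, with zeros appended if $p<n$. Let $\hat h$ be a unit eigenvector for $\ell_1$, and put
$$
\omega=(\hat h^Th)^2,\qquad \Psi=\sum_{j=2}^p\lambda_j^2/\lambda_1^2 .
$$
The overlap $\omega$ is random and unobservable, and it may tend to zero (Jung and Marron (2009)).

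The noise-reduction (NR) method of Yata and Aoshima (2012) replaces $\hat h$ by
$$
\tilde h=\tilde\omega^{-1/2}\hat h,\qquad \tilde\omega=\frac1{(n-1)\ell_1}\sum_{i=2}^n(\ell_1-\ell_i).
$$
Aoshima and Yata (2018) built their two-sample test on this vector. They work under the strongly spiked eigenvalue (SSE) condition $\liminf\lambda_1^2/\mathrm{tr}(\Sigma^2)>0$, which is the same as $\Psi=O(1)$. Under further conditions on the spikes and the moments, their Proposition 3 gives
$$
(\tilde h^Th)^2=1+O_P(n^{-1}).\tag{1.1}
$$
This is much faster than the rate $n^{-1/2}$ at which they estimate $\lambda_1$. We ask how far (1.1) can be improved, in accuracy and in range, when $\tilde h$ may be replaced by any vector computed from the data.

Sums over $j$ run from $2$ to $p$ from now on. Let
$$
\beta_j=\frac{\lambda_j}{\lambda_1-\lambda_j},\quad \gamma_j=\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)^2},\quad B=\sum_j\beta_j^2,\quad \nu=n-B,\quad \kappa=\frac1\nu\sum_j\beta_j\gamma_j .
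$$
We use two conditions.

**(C-i)** $\limsup\lambda_2/\lambda_1<1$.

**(C-ii)** $\limsup B/n<1$.

Under both, we show that the smallest attainable asymptotic mean squared error in (1.1), in the local minimax sense of Section 3, is
$$
\sigma^2=\frac{2}{\nu^2}\sum_j\gamma_j^2+\frac{4\kappa^2}{\nu},\qquad\text{so that}\quad \sigma\asymp\frac{\Psi^{1/2}}{n}.\tag{1.2}
$$
If (C-i) holds and $\liminf B/n>1$, then even an error of $o_P(1)$ cannot be attained uniformly.

**Remark 1.** Condition (C-ii) is the usual condition for $\lambda_1$ to lie above the phase transition; see Baik, Ben Arous and Péché (2005) and Bai and Yao (2012). Condition (A-vi) of Aoshima and Yata (2018) implies (C-i) and (C-ii). Gaussian data satisfy their moment conditions, so our lower bounds apply to their model.

Earlier work describes the behavior of $\omega$ in several regimes. Anderson (1963) treated fixed $p$. Koltchinskii and Lounici (2017) obtained data-driven limit theorems by sample splitting when $\mathrm{tr}(\Sigma)/\lambda_1=o(n)$. Naumov, Spokoiny and Ulyanov (2019) gave bootstrap confidence sets. In all these results $\hat h$ is consistent.

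For $p$ comparable with $n$, the limit of $\omega$ was found by Paul (2007) and Benaych-Georges and Nadakuditi (2011). Consistent corrections based on sample eigenvalues were given by Mestre (2008) and Dey and Lee (2019). Eigenvector fluctuations were studied by Bao et al. (2022) and, for generalized spiked models, by Yin and Zhou (2024). Several of these papers allow non-Gaussian data, which we do not.

Our limit theorem covers fixed, proportional and arbitrarily large $p$ in one statement. Our main contribution is the matching lower bound, and we know of no earlier lower bound for this problem. The efficiency bound of Koltchinskii, Löffler and Nickl (2020) concerns a different target, a fixed linear functional of $h$.

Section 2 gives the estimator and compares it with the NR method. Section 3 gives the lower bounds, and Section 4 concludes. The proofs are in Appendices A and B.

## 2. Rescaling the First Principal Component Direction

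This section studies a rescaling of $\hat h$ that uses only the sample eigenvalues.

### 2.1. Limiting Distribution and Confidence Sets

Let $r_i=(\ell_1-\ell_i)^{-1}$ for $i=2,\dots,n$, and define
$$
\check\omega=\frac{\sum_ir_i}{\ell_1\sum_ir_i^2},\qquad \check h=\check\omega^{-1/2}\hat h,\qquad \hat d_i=\frac{r_i}{\sum_kr_k}-\frac{r_i^2}{\sum_kr_k^2}.
$$
The statistic $\check\omega$ is a plug-in version of the known limit of $\omega$, of the kind used by Dey and Lee (2019). We claim no novelty for its form. It does not require the number of spikes.

With $g_1,g_2,\dots$ i.i.d. as $N(0,1)$ and independent of the data, let
$$
Q=\frac1\nu\sum_j\gamma_j(1-g_j^2)+\frac{2\kappa}{\nu^{1/2}}\,g_1,\qquad \hat Q=\sum_{i=2}^n\hat d_ig_i^2 .
$$
Then $E(Q)=0$ and $\mathrm{Var}(Q)=\sigma^2$.

**Theorem 1.** *Assume (C-i) and (C-ii). Then*
$$
\sup_x\big|P\{(\check h^Th)^2-1\le x\}-P(Q\le x)\big|\to0 .
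$$
*Moreover, $\sup_x|P(\hat Q\le x\mid S)-P(Q\le x)|=o_P(1)$ and $2\sum_i\hat d_i^2=\sigma^2\{1+o_P(1)\}$.*

If $\lambda_2^2/\sum_j\lambda_j^2\to0$, then $Q/\sigma\Rightarrow N(0,1)$. With a second strong spike the limit need not be normal. The following confidence set is valid in both cases.

**Corollary 1.** *Assume (C-i) and (C-ii). For $\alpha\in(0,1)$, let $\hat c_\alpha$ be the lower $\alpha$-quantile of $\hat Q$ given $S$. The set of unit vectors $v$ with $(\check h^Tv)^2\ge1+\hat c_\alpha$ contains $h$ with probability $1-\alpha+o(1)$.*

### 2.2. Comparison with the Noise-Reduction Estimator

The NR method overestimates the overlap by a relative amount of order $\Psi/n$.

**Proposition 1.** *Assume (C-i) and (C-ii). There are constants $0<c<C$ such that, with probability tending to one,*
$$
c\,\Psi/n\le\tilde\omega/\check\omega-1\le C\,\Psi/n .
$$
*Consequently:*

*(i) $(\tilde h^Th)^2=1+o_P(1)$ if and only if $\Psi=o(n)$;*

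*(ii) $(\tilde h^Th)^2=1+O_P(\sigma)$ if and only if $\Psi=O(1)$;*

*(iii) $(\tilde h^Th)^2=(\check h^Th)^2+o_P(\sigma)$ if and only if $\Psi\to0$.*

The condition in (ii) is the SSE condition. The condition in (iii) is the eigenvalue condition in (4.1) of Aoshima and Yata (2018).

**Remark 2.** Let $p\to\infty$, $\lambda_1=p^a$ with $a>0$, and $\lambda_2=\dots=\lambda_p=1$. Assume (C-ii) and put $\varrho=B/n$. Then
$$
\sigma^2=\frac2n\Big(\frac{\lambda_1}{\lambda_1-1}\Big)^2\frac{\varrho(1+\varrho)}{(1-\varrho)^3}.
$$
For $a\ge1/2$, both estimators have errors of order $p^{1/2-a}/n$. For $a<1/2$, the error of $\check h$ keeps this order, while that of $\tilde h$ is of the larger order $p^{1-2a}/n$.

## 3. Lower Bounds for Arbitrary Estimators

We now allow any measurable function $b$ of the data with values in $\mathbb R^p$. It need not be a multiple of $\hat h$, and its length is unrestricted.

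### 3.1. Above the Phase Transition

Let $\Theta_n$ be the set of Gaussian models with any mean, any eigenvectors, and eigenvalues
$$
\lambda_1e^{s/\sqrt n},\ \lambda_2,\dots,\lambda_p,\qquad |s|\le\log n .
$$
Let $\Theta_n^0$ be the subset with $s=0$. The quantities $\sigma$ and $Q$ are evaluated at $s=0$, and an estimator may depend on $\lambda_1,\dots,\lambda_p$. Define
$$
\mathcal R_K(b)=\sup_{\Theta_n}E\min\Big[\frac{\{(b^Th)^2-1\}^2}{\sigma^2},\,K\Big].
$$
Let $Q_0$ be $Q$ with $2\kappa$ replaced by $\sqrt2\kappa$. Its variance is $\sigma_0^2=\sigma^2-2\kappa^2/\nu$.

**Theorem 2.** *Assume (C-i) and (C-ii).*

*(i) There is an absolute constant $C_0$ such that, for each fixed $K>0$,*
$$
1-C_0/K+o(1)\le\inf_b\mathcal R_K(b)\le\mathcal R_K(\check h)\le1+o(1).
$$

*(ii) For each bounded Lipschitz function $\rho\ge0$,*
$$
\inf_{\omega^\circ}\sup_{\Theta_n}E\rho\Big(\frac{\log(\omega/\omega^\circ)}{\sigma}\Big)=\inf_{d\in\mathbb R}E\rho\Big(\frac Q\sigma-d\Big)+o(1),
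$$
*where $\omega^\circ$ ranges over all positive statistics.*

*(iii) Parts (i) and (ii) remain true with $(\Theta_n^0,\sigma_0,Q_0)$ in place of $(\Theta_n,\sigma,Q)$, and with a suitable multiple of $\hat h$ in place of $\check h$.*

Thus no estimator improves the order $n^{-1}$ in (1.1) when $\Psi\asymp1$. When $\Psi\to0$, the NR estimator is more accurate than (1.1) states, and it attains the optimal constant. When $\Psi\to\infty$, it loses a factor of order $\Psi^{1/2}$, which $\check h$ recovers.

**Remark 3.** Schwarz's inequality gives $1\le\sigma^2/\sigma_0^2\le1+B/n$, with equality on the right when $\lambda_2=\dots=\lambda_p$. Knowing $\lambda_1$ therefore reduces the optimal variance by a factor less than two. Knowing only the other $p-1$ eigenvalues does not reduce it.

The proof gives $H$ the uniform distribution and shows that the error of a suitable rescaling is asymptotically independent of the entire sample. The posterior distribution of $h$ has no simple form for general eigenvalues. We handle it by integration by parts along the rotations that mix $h$ with $h_j$. With weights $\beta_j$, these identities combine into one that involves the data only through $S$.

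### 3.2. Below the Phase Transition

A small overlap does not by itself rule out $(b^Th)^2\to1$, because $b$ can be long. Indeed, $\omega\to0$ is common under (C-ii). The next result shows that the constant $1$ in (C-ii) is nevertheless best possible.

**Theorem 3.** *Assume (C-i) and $\liminf B/n>1$. There is $\varepsilon>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_b\ \sup_{\Theta_n^0}P\{|(b^Th)^2-1|\ge\varepsilon\}\ge1/7 .
$$

## 4. Conclusion

For Gaussian data under (C-i) and (C-ii), formula (1.2) gives the exact limit of inner-product estimation for the first principal component. Within this range, the SSE model is precisely where the NR method has the optimal rate. Our results do not cover the critical case $B/n\to1$, the later components, or the attainability of (1.2) for non-Gaussian data.

## Appendix A

This appendix proves the results of Section 2 and prepares for those of Section 3.

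We rescale so that $\lambda_1=1$. The positive constants $c,C,\delta$ do not depend on $n$, and $n$ is taken to be large. Under (C-i), $\lambda_j\le\beta_j\le\gamma_j\le C\lambda_j$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

By Helmert's transformation, the data are equivalent to $(\bar x,X)$. Here $X$ is independent of $\bar x$, has $n$ i.i.d. $N_p(0,\Sigma)$ columns, and satisfies $S=XX^T$. Put
$$
y=X^Th,\qquad y_j=X^Th_j=\lambda_j^{1/2}z_j,\qquad\theta=|y|^2,
$$
$$
W=\sum_jy_jy_j^T,\qquad M=\sum_j\beta_jy_jy_j^T,\qquad G=X^TX=W+yy^T .
$$
The vectors $y,z_2,\dots,z_p$ are i.i.d. as $N_n(0,I)$, and $G$ has eigenvalues $\ell_1,\dots,\ell_n$. If $u$ is its first unit eigenvector, then $\ell_1\omega=(y^Tu)^2$.

The distribution of $(\omega,\ell_1,\dots,\ell_n)$ is therefore free of $H$. **In both appendices we take $H$ to be Haar distributed.** We write $E_X$ and $P_X$ for expectation and probability given $X$. Finally, let
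$$
\tau=\sum_j\lambda_j,\qquad\psi(t)=nt+\sum_j\frac{t\lambda_j}{t-\lambda_j},\qquad\zeta=\psi(1)=n+\sum_j\beta_j .
$$
Note that $\psi'(1)=\nu$ and $\zeta-\tau=n+\sum_j\lambda_j\beta_j$.

### A.1. Norm Bounds and Integration by Parts

We use the following inequality of Laurent and Massart (2000, Lemma 1). For $a_j\ge0$ and $x>0$,
$$
P\Big\{\Big|\sum a_j(g_j^2-1)\Big|>2|a|\sqrt x+2x\max a_j\Big\}\le2e^{-x}.\tag{A.1}
$$

**Lemma A.1.** *Assume (C-i).*

*(a) With probability at least $1-2e^{-n}$, $\zeta I-W\preceq C(n+\Psi)I$.*

*(b) Under (C-ii), there are constants $\delta\in(0,1/2)$ and $t_0<1$ such that $t_0-\lambda_2\ge c$, $\psi'\ge cn$ on $[t_0,\infty)$, $\psi(t_0)\le\zeta-4\delta n$, and*
$$
P(\|W\|>\zeta-3\delta n)\le Ce^{-cn}.
$$
*Also, every moment of $\|M\|/n$ is bounded.*

*(c) If $\liminf B/n>1$, then $P\{\|G\|\le\zeta-\delta(n+\Psi)\}\to1$ for some $\delta\in(0,1/2)$.*

*Proof.* Apply (A.1) with $x=4n$ to $v^T(W-\tau I)v$, for $v$ in a $1/4$-net of the unit sphere with at most $9^n$ points. This gives $\|W-\tau I\|\le C(n+\Psi)$ with the stated probability, and (a) follows.

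For the rest we use the Gaussian comparison method of Gordon (1985); see also Han (2022). Let $Z$ be a standard Gaussian matrix with $n$ columns, let $\Lambda=\mathrm{diag}(a_j)\succeq0$, and let $t>\max a_j$. With $g\sim N_n(0,I)$ independent of the $g_j$, we claim that
$$
P(\|Z^T\Lambda Z\|>x)\le2P(Y_t>x),\qquad Y_t=t|g|^2+\sum\frac{ta_j}{t-a_j}g_j^2 .\tag{A.2}
$$
For unit vectors $v,e$, put $w=\Lambda^{1/2}v$. Consider the processes $w^TZe+|w|g_0$ and $|w|g^Te+\sum w_jg_j$, where $g_0$ is a further independent $N(0,1)$ variable. Their variances agree. The covariance of the first exceeds that of the second by $(|w||w'|-w^Tw')(1-e^Te')\ge0$. By Slepian's inequality, the maximum of the first is stochastically smaller than that of the second. For every $r>0$, the second is at most
$$
\frac r{2t}|w|^2+\frac t{2r}|g|^2+\frac r2\sum\Big(1-\frac{a_j}t\Big)v_j^2+\frac1{2r}\sum\frac{ta_jg_j^2}{t-a_j}=\frac r2+\frac{Y_t}{2r}.
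$$
Taking $r=Y_t^{1/2}$ and restricting to $g_0\ge0$ proves (A.2).

The function $\psi'(t)=n-\sum_j\lambda_j^2/(t-\lambda_j)^2$ is increasing. Under (C-i) and (C-ii), it is at least $cn$ at a fixed $t_0<1$ close to one. This gives the assertions on $\psi$ in (b). For $W$, the variable $Y_{t_0}$ has mean $\psi(t_0)$, bounded weights and variance $O(n)$. Hence (A.1) gives the tail bound. For $M$, take $a_j=\lambda_j\beta_j$ and $t=2\max a_j$.

For (c), apply (A.2) to $G$ with $t=1+\eta$. For small fixed $\eta>0$ and some $\delta>0$,
$$
\psi(t)-\zeta=\eta\Big\{n-\sum_j\beta_j^2\frac{1-\lambda_j}{t-\lambda_j}\Big\}\le-2\delta(n+\Psi).
$$
Here $Y_t$ has mean $\psi(t)+t/\eta$ and variance $O(n+\Psi)$. Chebyshev's inequality completes the proof. ∎

Fix $X$. Let $L_j$ be the derivative along the rotation of the columns $h,h_j$ of $H$, so that $L_jh=h_j$, $L_jh_j=-h$, and the other columns are fixed. The next lemma is an instance of the Schwinger–Dyson equations for orthogonal matrix integrals; see Collins, Guionnet and Maurel-Segala (2009).

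**Lemma A.2.** *For Lipschitz functions $F(H)\in\mathbb C$ and $v(H)\in\mathbb C^p$, which may depend on $X$,*
$$
E_X(y^Ty_j\,F)=-\beta_jE_X(L_jF),\tag{A.3}
$$
$$
E_X\big[h^T\{(\zeta+\theta-n)I-S\}v\big]=E_X\sum_j\beta_jh_j^TL_jv .\tag{A.4}
$$
*If $V(y)\in\mathbb C^n$ is locally Lipschitz, with Jacobian matrix $\partial V$ for fixed $X$, then*
$$
E_X\mathcal S(V)=0,\qquad\text{where }\ \mathcal S(V)=y^T\{(\zeta-n)I-W\}V-\mathrm{tr}(M\,\partial V).\tag{A.5}
$$

*Proof.* The posterior density of $H$ with respect to Haar measure is proportional to $\exp(-|y|^2/2-\sum_j|y_j|^2/2\lambda_j)$. Applying $L_j$ to its logarithm gives $y^Ty_j/\beta_j$. The rotation preserves Haar measure, which proves (A.3).

Take $F=h_j^Tv$ and sum over $j$. The left side becomes $E_X\{h^TS(I-hh^T)v\}$, and $h^TSh=\theta$. Also $L_jF=-h^Tv+h_j^TL_jv$. This proves (A.4). For (A.5), take $v=XV(y)$ and use $y^TG=y^TW+\theta y^T$. ∎

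### A.2. Expansion of the Error

Assume (C-i) and (C-ii) for the rest of this appendix. Then $\Psi\le n$ and $\sigma\asymp\Psi^{1/2}/n$. For $x\in\mathcal I=[\zeta-\delta n,\zeta+n]$, let
$$
R(x)=(xI-W)^{-1},\quad A(x)=(x-\tau)R(x),\quad m_k(x)=\mathrm{tr}R(x)^k,\quad q_k(x)=y^TR(x)^ky .
$$
An omitted argument means $x=\zeta$. By Lemma A.1, $cI\preceq A(x)\preceq CI$ on $\mathcal I$ with probability tending to one. We work on this event when proving statements in probability. Put $D=R/m_1-R^2/m_2$.

We repeatedly use the following fact. If $F$ is a symmetric traceless matrix independent of $y$, then $y^TFy$ has conditional mean zero and conditional variance $2\|F\|_F^2$. For a general $n\times n$ matrix, write $F^\circ=F-n^{-1}\mathrm{tr}(F)I$.

**Lemma A.3.** *Suppose that $m_1=1+o_P(1)$. Then $\ell_1=\zeta+o_P(n)$, $\|D\|_F=O_P(\sigma)$, and*
$$
\omega/\check\omega-1=y^TDy+o_P(\sigma).
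$$
*After ordering, the Euclidean distance between $(\hat d_2,\dots,\hat d_n,0)$ and the eigenvalues of $D$ is $o_P(\sigma)$.*

*Proof.* We have $q_1=1+o_P(1)$. With probability tending to one, $q_1'(x)=-q_2(x)\le-c/n$ on $\mathcal I$. Hence $q_1(x)=1$ has a root at $\zeta+o_P(n)$. This root exceeds $\|W\|$, so it is $\ell_1$, and $u$ is proportional to $R(\ell_1)y$. Therefore
$$
\ell_1\omega=1/q_2(\ell_1)=q_1(\ell_1)/q_2(\ell_1).
$$

Note that $A(x)-I=R(x)(W-\tau I)$, $A'(x)=-R(x)\{A(x)-I\}$, and $E\|W-\tau I\|_F^2=n(n+1)\Psi$. For $k=1,2$, put $F_k(x)=\{A(x)^k\}^\circ/\mathrm{tr}A(x)^k$. Uniformly on $\mathcal I$,
$$
\|A(x)^k-I\|_F=O_P(\Psi^{1/2}),\quad\|F_k(x)\|_F=O_P(\sigma),\quad\|F_k'(x)\|_F=O_P(\sigma/n).\tag{A.6}
$$
Integrating $|y^TF_k'(x)y|$ over $|x-\zeta|\le\eta n$ and letting $\eta\downarrow0$ shows that $y^TF_k(\ell_1)y=y^TF_ky+o_P(\sigma)$. Since $q_k(x)/m_k(x)=\theta/n+y^TF_k(x)y$ and $D=F_1-F_2$,
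$$
\ell_1\omega=\frac{m_1(\ell_1)}{m_2(\ell_1)}\{1+y^TDy+o_P(\sigma)\}.\tag{A.7}
$$

It remains to replace the traces by observable ones. Let $\Pi=I-uu^T$. From $(\ell_1I-G)R(\ell_1)=I-y\{R(\ell_1)y\}^T$, we get $(\ell_1I-G)\Pi R(\ell_1)\Pi=\Pi$. Thus
$$
\hat A=I+\Pi\{A(\ell_1)-I\}\Pi
$$
has eigenvalues $1$ and $(\ell_1-\tau)r_i$, $i=2,\dots,n$. Functions of $W$ commute, so
$$
|\{A(\ell_1)-I\}u|\le\frac{C|(W-\tau I)y|}{n|y|}=O_P\{(\Psi/n)^{1/2}\}=O_P(\sigma\sqrt n).
$$
For $k=1,2$, the matrix $\hat A^k-A(\ell_1)^k$ therefore has rank at most four and norm $O_P(\sigma\sqrt n)$. Also $\mathrm{tr}\{A(\ell_1)^k-I\}=O_P(\sigma n^{3/2})$ by (A.6). It follows that
$$
\bar a_k:=\frac1{n-1}\sum_{i=2}^n\{(\ell_1-\tau)r_i\}^k=1+\frac{\mathrm{tr}(\hat A^k-I)}{n-1}=\frac{\mathrm{tr}A(\ell_1)^k}n+O_P\Big(\frac\sigma{\sqrt n}\Big).
$$
Since $\ell_1\check\omega=(\ell_1-\tau)\bar a_1/\bar a_2$, the expansion follows from (A.7).

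The same estimates show that $(\hat A/\bar a_1-\hat A^2/\bar a_2)/(n-1)$ is within $o_P(\sigma)$ of $F_1(\ell_1)-F_2(\ell_1)$, and hence of $D$, in Frobenius norm. Its eigenvalues are the $\hat d_i$ and $(1/\bar a_1-1/\bar a_2)/(n-1)=O_P(\sigma/\sqrt n)$. The Hoffman–Wielandt inequality gives the last assertion. ∎

It suffices to prove our results along subsequences. We may thus assume one of two cases:

- **Case I:** $B/n\to0$.
- **Case II:** $\nu/n\to\nu_*\in(0,1)$, and $\kappa$, $n\sigma^2$ and $n\sigma_0^2$ converge.

We may also assume that each of the ordered weights $\gamma_j/(\nu\sigma)$ converges. Then $Q/\sigma$ has a limit law $\mathcal L$, that of a centered weighted sum of chi-square variables plus an independent normal variable. It has variance one and no atoms. In Case II, $\mathcal L=N(0,1)$.

A conditional law is said to converge if its bounded Lipschitz distance from the limit tends to zero in probability. Pointwise convergence in probability of the conditional characteristic functions suffices for this. We obtain that convergence from a differential equation, in the manner of Tikhomirov (1980).

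### A.3. Case I

**Lemma A.4.** *In Case I, $m_1=1+o_P(1)$. The conditional law of $y^TDy/\sigma$ converges to $\mathcal L$, both given $W$ and given $X$.*

*Proof.* We have $(\zeta-\tau)/n\to1$, and $\mathrm{tr}A^k=n\{1+o_P(1)\}$ by the first bound in (A.6), which does not use the hypothesis of Lemma A.3. This gives the first assertion.

*Step 1: a simpler form of the error.* Put $N_j=(z_jz_j^T-I)/n$ and $\mathcal W(f)=\sum_jf_jN_j$. Then
$$
\mathcal W(f)\mathcal W(f')-\mathcal W(ff')=\sum_{j\ne k}f_jf_k'N_jN_k+\sum_jf_jf_j'(N_j^2-N_j).
$$
In the first sum, terms with different unordered pairs are orthogonal, and $E\|N_jN_k\|_F^2=(n+1)^2/n^3$. The eigenvalues of $N_j$ are $(|z_j|^2-1)/n$, once, and $-1/n$, so $E\|N_j^2-N_j\|_F^2=O(1/n)$. The Frobenius norm of the display is therefore $O_P(|f||f'|/\sqrt n)$.

Write $\simeq$ for equality up to $o_P(\Psi^{1/2})$ in Frobenius norm. We have $A^{-1}=I-\{1+o(1)\}\mathcal W(\lambda)$, $(1-\lambda_j)\beta_j=\lambda_j$ and $(1-\lambda_j)\gamma_j=\beta_j$. Since $\Psi=o(n)$,
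$$
A^{-1}\{I+\mathcal W(\beta)\}\simeq I,\qquad A^{-1}\mathcal W(\gamma)\simeq\mathcal W(\beta).
$$
Multiplying by $A$ gives $A-I\simeq\mathcal W(\beta)$ and $A^2-A\simeq\mathcal W(\gamma)$. Hence $nD\simeq-\mathcal W(\gamma)^\circ$, with a remainder that is traceless and independent of $y$.

In this proof let $g_j=z_j^Ty/|y|$. These variables are i.i.d. as $N(0,1)$. As $\mathrm{tr}\,\mathcal W(\gamma)=O_P\{(\Psi/n)^{1/2}\}$, we obtain
$$
y^TDy/\sigma=\xi+o_P(1),\qquad\xi=\sum_ja_j(g_j^2-1),\quad a_j=-\frac{\gamma_j}{n\sigma}.
$$
Here $\sum_j a_j^2\le1/2$. Also $\xi\Rightarrow\mathcal L$, because $\kappa/\nu^{1/2}=o(\sigma)$ in Case I.

*Step 2: conditioning on $W$.* Let $y'$ be an independent copy of $y$, and define $g_j'$ and $\xi'$ from it. With $\eta=y^Ty'/(|y||y'|)=o_P(1)$, we can write $g_j'=\eta g_j+(1-\eta^2)^{1/2}g_j''$, where the $g_j''$ are i.i.d. standard normal and independent of the $g_j$. Given $y,y'$, the sum $\sum_j a_j(g_j'^2-g_j''^2)$ has mean zero and variance $4\eta^2\sum_j a_j^2$. Thus $(y^TDy,\,y'^TDy')/\sigma\Rightarrow\mathcal L\otimes\mathcal L$. The characteristic function given $W$ therefore converges in $L^2$ to that of $\mathcal L$.

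*Step 3: conditioning on $X$.* Put $w_j=z_j-g_jy/|y|$. Differentiation gives
$$
L_j(y^Ty_j)=\lambda_j|z_j|^2-\theta,\qquad y^Ty_j\,L_jg_k=g_j(\lambda_jw_j^Tw_k-\theta1_{j=k}).
$$
For real $s$, apply (A.3) to $F=y^Ty_je^{is\xi}/(n\lambda_j)$. This function is Lipschitz in $H$, because the factor $y^Ty_j$ offsets the derivative of $\xi$, which is $O(1/|y|)$. Using $\beta_j/\lambda_j=1+\beta_j$, we get
$$
E_X\Big[\frac\theta n\{(1-2isa_j)g_j^2-1\}e^{is\xi}\Big]=\beta_jE_X(\epsilon_je^{is\xi}),\tag{A.8}
$$
where
$$
n\epsilon_j=\theta-|z_j|^2+2isg_j\sum_ka_kg_k(\theta1_{j=k}-w_j^Tw_k).
$$
The $g_k$ are independent of $(y,w_2,\dots,w_p)$, and $E(\theta1_{j=k}-w_j^Tw_k)^2=O(n)$. Hence $E|\epsilon_j|\le C(1+|s|)/\sqrt n$.

Multiply (A.8) by $a_j/(1-2isa_j)$, sum over $j$, and replace $\theta/n$ by one. Since $\sum_j|a_j|\beta_j\le B^{1/2}$, the function $f(s)=E_Xe^{is\xi}$ satisfies
$$
f'(s)=-\sum_j\frac{2sa_j^2}{1-2isa_j}\,f(s)+e(s),\qquad E|e(s)|\le C(1+|s|)\Big(\frac{1+B}n\Big)^{1/2}.
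$$
The function $\varphi(s)=Ee^{is\xi}$ solves the same equation with $e=0$, and $|\varphi(s)|$ decreases in $|s|$. Thus $|f(s)-\varphi(s)|\le\int_0^s|e(t)|\,dt$ for $s>0$. The right side tends to zero in $L^1$. ∎

### A.4. Case II

Here $\sigma\asymp n^{-1/2}$. Let $\chi$ be the function of $\|W\|$ that equals one below $\zeta-3\delta n$, equals zero above $\zeta-2\delta n$, and is linear in between. Write $Y=O_2(a)$ if $E(Y^2;\chi>0)=O(a^2)$. Put $T_k(x)=\mathrm{tr}\{MR(x)^k\}$.

The derivatives of $\chi$ vanish outside an event of probability $Ce^{-cn}$. They satisfy $|\nabla_{z_j}\chi|\le C\lambda_j|z_j|/n$ and, when $W=G-yy^T$ with $G$ fixed, $|\nabla_y\chi|\le C|y|/n$. Below they multiply only variables whose moments grow polynomially in $n$. Their contributions, and those of $1-\chi$, are absorbed in the stated errors.

The next lemma uses a standard combination of Gaussian integration by parts and the Poincaré inequality; see Pastur and Shcherbina (2011). We give the proof because $p/n$ is unrestricted.

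**Lemma A.5.** *In Case II, $n^{k-1}\{m_k-E(\chi m_k)\}=O_2(n^{-1})$ for each $k$. Each of*
$$
m_1-1,\qquad\nu m_2-1,\qquad(T_1-B)/n,\qquad T_2-\kappa,\qquad n(2T_3-\sigma_0^2)
$$
*is $O_2(n^{-3/4})$.*

*Proof.* Let $x\in\mathcal I$. On $\{\chi>0\}$, the gradients of $n^{k-1}m_k(x)$ and $n^{k-2}T_k(x)$ in $(z_2,\dots,z_p)$ have norms at most
$$
Cn^{-2}(1+\|M\|/n)\Big(\sum_j\lambda_j^2|z_j|^2\Big)^{1/2}.
$$
By the Gaussian Poincaré inequality, both variables have variance $O(n^{-2})$ after multiplication by $\chi$. It remains to find the means.

Let $\bar m=E\{\chi m_1(x)\}$ and $e_j=E\{\chi z_j^TR(x)z_j\}$. Then $c\le\bar m\le C$ and $0\le e_j\le C$. The divergence of $R(x)z_j$ in $z_j$ is
$$
m_1(x)+\lambda_j\{m_1(x)z_j^TR(x)z_j+z_j^TR(x)^2z_j\}.
$$
Gaussian integration by parts gives $e_j(1-\lambda_j\bar m)=\bar m+O(\lambda_j/n)$. In particular, $1-\lambda_j\bar m\ge c$. With $t=1/\bar m$, we obtain
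$$
e_j=(t-\lambda_j)^{-1}+O(\lambda_j/n).
$$
The identity $\mathrm{tr}\{WR(x)\}=xm_1(x)-n$ now yields $x=\psi(t)+O(1)$, uniformly on $\mathcal I$.

The number $t$ is continuous in $x$, and $t\ge1$ at $x=\zeta+n$. It never equals $t_0$, because $\psi(t_0)\le\zeta-4\delta n$. Hence $t>t_0$ throughout $\mathcal I$. Let $t(x)$ be the inverse of $\psi$ on $[t_0,\infty)$. We have shown that
$$
E\{\chi m_1(x)\}-\frac1{t(x)}\qquad\text{and}\qquad\frac1n\Big[E\{\chi T_1(x)\}-\sum_j\frac{\beta_j\lambda_j}{t(x)-\lambda_j}\Big]
$$
are $O(1/n)$ on $\mathcal I$.

As functions of $x/n$, both have bounded derivatives of every order. On an interval of fixed length, the Landau–Kolmogorov inequality states that $\|f^{(i)}\|_\infty\le C(\|f\|_\infty+\|f\|_\infty^{1-i/8}\|f^{(8)}\|_\infty^{i/8})$ for $i<8$. So their first two derivatives in $x/n$ are $O(n^{-3/4})$. Finally, use
$$
m_2=-m_1',\quad T_2=-T_1',\quad2T_3=T_1'',\qquad t(\zeta)=1,\quad t'(\zeta)=1/\nu,\quad t''(\zeta)=-2\kappa/\nu^2 .\qquad∎
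$$

Define
$$
U_0=\sqrt n(q_1-1),\qquad U_1=\sqrt n\,\frac{\theta-n}\nu-U_0,\qquad U_2=\sqrt n(q_1-\nu q_2)+\kappa U_0,
$$
$$
\hat U_0=\sqrt n\,\frac{\ell_1-\zeta}\nu,\qquad\Gamma=\lim n\begin{pmatrix}2B/\nu^2&2\kappa/\nu\\2\kappa/\nu&\sigma_0^2\end{pmatrix}.
$$
Note that $\hat U_0$ is a function of $X$.

**Lemma A.6.** *In Case II:*

*(a) $\hat U_0=U_0+o_P(1)\Rightarrow N(0,2/\nu_*)$, and $\sqrt n\,y^TDy=U_2-\kappa\hat U_0+o_P(1)$;*

*(b) the conditional law of $(U_1,U_2)$ given $X$ converges to $N_2(0,\Gamma)$;*

*(c) the conditional law of $y^TDy/\sigma$ given $W$ converges to $N(0,1)$.*

*Proof.* (a) Given $W$, the form $q_1$ has mean $m_1$ and variance $2m_2$, and $\|R\|=o_P(\|R\|_F)$. Lemma A.5 and Lyapunov's theorem give the limit of $U_0$. The equation $q_1(\ell_1)=1$ and the mean value theorem give $\hat U_0=U_0\{1+o_P(1)\}$. The last assertion follows from $y^TDy=q_1/m_1-q_2/m_2$ and Lemma A.5.

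(b) Differentiate $R=(\zeta I-G+yy^T)^{-1}$ in $y$, with $G$ fixed:
$$
\partial(Ry)=(1-q_1)R-Ryy^TR,
$$
$$
\partial(R^2y)=(1-q_1)R^2-q_2R-R^2yy^TR-Ryy^TR^2,
$$
$$
\nabla q_1=2(1-q_1)Ry,\qquad\nabla q_2=2(1-q_1)R^2y-2q_2Ry .
$$
Let $V_1=\sqrt nRy/\nu$ and $V_2=\sqrt nR^2y$. Since $(\zeta-n)I-W=R^{-1}-nI$, the operator in (A.5) satisfies
$$
\mathcal S(V_1)=U_1+\frac{\sqrt n}\nu\{(T_1-B)(q_1-1)+y^TRMRy\},
$$
$$
\mathcal S(V_2)=U_2+\sqrt n\{(T_1-B)q_2+(T_2-\kappa)(q_1-1)+2y^TRMR^2y\}.
$$
Both $q_1-1$ and $\nu q_2-1$ are $O_2(n^{-1/2})$. Lemmas A.1 and A.5 therefore give $E\{\chi|\mathcal S(V_k)-U_k|\}\to0$.

Next, $\nabla U_1=2\sqrt n\,y/\nu$ and $\nabla U_2=2\sqrt nRy$, up to vectors of norm at most $C(|q_1-1|+|\nu q_2-1|)|y|/\sqrt n$. Given the $z_j$, the form $y^TR^kMR^ly$ has mean $T_{k+l}$ and variance at most $2n\|M\|^2\|R\|^{2(k+l)}$. Hence
$$
E\{\chi|V_k^TM\nabla U_l-\Gamma_{kl}|\}\to0\qquad(k,l=1,2).
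$$

Fix $a\in\mathbb R^2$, and put $F_s=\chi\exp\{is(a_1U_1+a_2U_2)\}$. Applying (A.5) to $F_sV_k$ gives
$$
E_X\{F_s\mathcal S(V_k)\}=E_X(V_k^TM\nabla F_s).
$$
Thus $f(s)=E_XF_s$ satisfies $f'(s)=-s(a^T\Gamma a)f(s)+e(s)$, where $\sup_{0\le s\le1}E|e(s)|\to0$. Since $f(0)\to1$ in $L^1$, we get $f(1)\to\exp(-a^T\Gamma a/2)$ in $L^1$.

(c) By (a) and (b), $\sqrt n\,y^TDy$ is asymptotically centered normal with variance $\lim n(\sigma_0^2+2\kappa^2/\nu)=\lim n\sigma^2$. By Lemma A.5,
$$
2n\|D\|_F^2=2n\{m_2/m_1^2-2m_3/(m_1m_2)+m_4/m_2^2\}=v_n+o_P(1)
$$
for a bounded deterministic sequence $v_n$. Also $\|D\|=O_P(1/n)$. So the conditional law of $\sqrt n\,y^TDy$ given $W$ approaches $N(0,v_n)$. Comparing the two limits gives $v_n=n\sigma^2+o(1)$. ∎

### A.5. Proofs of the Results in Section 2

*Proofs of Theorem 1 and Corollary 1.* Lemma A.3 applies in both cases, and $(\check h^Th)^2=\omega/\check\omega$. By Lemmas A.4 and A.6, the conditional law of $y^TDy/\sigma$ given $W$ converges to $\mathcal L$. Hence $\{(\check h^Th)^2-1\}/\sigma\Rightarrow\mathcal L$.

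The $\hat d_i$ sum to zero, as do the eigenvalues of $D$. By the last assertion of Lemma A.3, the two weighted chi-square sums can be coupled within $o_P(\sigma)$ in conditional $L^2$ norm. So the conditional law of $\hat Q/\sigma$ also converges to $\mathcal L$. As $\mathcal L$ has no atoms, the distribution functions converge uniformly.

The conditional fourth moment of $\hat Q/\sigma$ is $O_P(1)$, so its conditional variance tends to one. This proves Theorem 1. For any small $\eta>0$, the number $\hat c_\alpha$ lies between the $(\alpha\pm\eta)$-quantiles of $Q$ with probability tending to one. Corollary 1 follows. ∎

*Proof of Proposition 1.* With probability tending to one, all $r_i$ lie in $[c/n,C/n]$. Let a bar denote the average over $i=2,\dots,n$, and put $v=\overline{r^2}/\bar r^2-1$. Then $v\le C$ and
$$
\frac{\tilde\omega}{\check\omega}=\overline{r^{-1}}\,\bar r\,(1+v)=\Big\{1+\overline{(r-\bar r)^2/(r\bar r)}\Big\}(1+v).
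$$
Hence $\tilde\omega/\check\omega-1\asymp v$. On the other hand, $\hat d_i=r_i\{\bar r(1+v)-r_i\}/\sum_kr_k^2$, so $\sum_i\hat d_i^2\asymp(v+v^2)/n$. Theorem 1 gives $v\asymp n\sigma^2\asymp\Psi/n$.

It follows that $(\check h^Th)^2-(\tilde h^Th)^2\asymp\Psi/n\asymp\sigma\Psi^{1/2}$ with probability tending to one. This implies (i)–(iii). ∎

## Appendix B

This appendix proves the results of Section 3.

In each lower bound we use a prior under which $H$ is Haar distributed and, given $\Sigma$, $\mu\sim N_p\{0,(aI-\Sigma)/(n+1)\}$. The constant $a$ exceeds every eigenvalue allowed in $\Theta_n$. Then $\bar x$ is independent of $(\Sigma,X)$ and acts only as external randomization. We may therefore restrict attention to functions of $X$.

We first show that directions belonging to the bulk of the sample spectrum cannot give a predictable inner product. We use the convention $\log0=-\infty$.

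**Lemma B.1.** *Assume (C-i). Let $\mathcal V=\hat h^\perp$ if (C-ii) holds, and $\mathcal V=\mathbb R^p$ if $\liminf B/n>1$. There is $\varepsilon>0$ such that, with probability tending to one,*
$$
P_X\big(\big|\log|b^Th|\big|\ge\varepsilon\big)\ge1/7\quad\text{for all }b\in\mathcal V .
$$

*Proof.* Let $\Phi=\sum_j\beta_jh_jh_j^T$. Choose a smooth function $\phi=\phi(\theta)\in[0,1]$ that equals one for $|\theta-n|\le\delta n/4$, vanishes for $|\theta-n|\ge\delta n/2$, and has $|\phi'|\le C/n$. The variable $h^TS\Phi Sh=\sum_j\beta_j(y^Ty_j)^2$ has mean at most $Cn\Psi$.

By Markov's inequality and Lemma A.1, the following hold with probability tending to one:

- $E_X\phi^2=1-o(1)$ and $E_X(\phi'^2h^TS\Phi Sh)\le n+\Psi$;
- $\delta(n+\Psi)\le\zeta-\ell_i\le C(n+\Psi)$ for every nonzero eigenvalue $\ell_i$ of $S$ on $\mathcal V$.

Under (C-ii), the second statement uses $\ell_2\le\|W\|$. Fix such an $X$.

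*Step 1: an identity.* Suppose first that $b\in\mathcal V$ is nonzero and lies either in the range or in the kernel of $S$. Write $b=\sum_ib_ie_i$ in an orthonormal basis with $Se_i=s_ie_i$. In the kernel case, choose the basis so that there is only one term. In both cases there is $d\ge\delta(n+\Psi)$ such that $d\le\zeta-s_i\le Cd$ whenever $b_i\ne0$. For $\eta>0$, put
$$
t=b^Th,\qquad t_*=h^T\{(\zeta+\theta-n)I-S\}b,\qquad v^2=\sum_ib_i^2(e_i^Th)^2,
$$
$$
N=\eta+\sum_ib_i^2e_i^T\Phi e_i,\qquad w=b^T\Phi b/N .
$$
The derivation $\mathcal D=\sum_j\beta_j(h_j^Tb)L_j$ satisfies
$$
\mathcal Dh=\Phi b,\qquad\mathcal D\Phi=-hb^T\Phi^2-\Phi^2bh^T,\qquad\mathcal D\theta=2h^TS\Phi b .
$$
By Schwarz's inequality,
$$
\mathcal Dt=Nw,\qquad|\mathcal DN|\le2\beta_2vN\sqrt w,\qquad|\mathcal D\theta|\le2(Nw\,h^TS\Phi Sh)^{1/2}.\tag{B.1}
$$
Let $k(t)$ be bounded and piecewise smooth, with $tk(t)$ Lipschitz. Applying (A.4) to the vector $b\,\phi^2tk(t)/N$ gives
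$$
E_X[\phi^2w\{k(t)+tk'(t)\}]=E_X\{k(t)J\},\qquad J=\frac{\phi^2tt_*}N+\frac{\phi^2t\,\mathcal DN}{N^2}-\frac{t\,\mathcal D(\phi^2)}N .\tag{B.2}
$$

*Step 2: a bound on $J$.* The posterior distribution is invariant under $H\mapsto OH$, where $O=\sum_i\pm e_ie_i^T$. Let $\langle\cdot\rangle$ denote the average over these signs. They leave $\theta$, $v$, $N$ and $h^TS\Phi Sh$ unchanged. We have
$$
\langle t^2\rangle=v^2,\qquad\langle w\rangle=1-\eta/N,\qquad\langle w^2\rangle\le3 .
$$
Where $\phi>0$, we also have $\langle tt_*\rangle\ge dv^2/2$ and $\langle|tt_*|\rangle\le Cdv^2$.

Let $\Upsilon=d\,E_X(\phi^2v^2/N)$, which is finite. The first term of $J$ has mean at least $\Upsilon/2$ and absolute mean at most $C\Upsilon$. By (B.1), the other two terms have absolute means at most $2\beta_2\Upsilon/d$ and $C\Upsilon^{1/2}$. Taking $k=1$ in (B.2) gives
$$
1\ge\Upsilon/2-2\beta_2\Upsilon/d-C\Upsilon^{1/2}.
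$$
Since $d\ge\delta n$, it follows that $\Upsilon\le C$ and $E_X|J|\le C$, uniformly in $b$ and $\eta$.

*Step 3: anti-concentration.* Now let $k(t)$ be $\log|t|$ truncated to $[-\varepsilon,\varepsilon]$. Then $tk'(t)$ is almost surely the indicator of $\mathcal H_b=\{|\log|b^Th||<\varepsilon\}$. By (B.2), $E_X(\phi^2w;\mathcal H_b)\le C\varepsilon$.

Let $\eta\downarrow0$. Since $\sum_ib_i^2e_i^T\Phi e_i>0$ almost surely, $\langle w\rangle$ increases to one. Thus
$$
1-C\varepsilon-o(1)\le E_X(w;\mathcal H_b^c)\le\{3P_X(\mathcal H_b^c)\}^{1/2}.
$$
In the kernel case $w=1$ in the limit, so $P_X(\mathcal H_b)\le C\varepsilon+o(1)$.

Finally, write a general $b\in\mathcal V$ as $b'+b''$, with $b'$ in the range and $b''$ in the kernel of $S$. By sign symmetry, $\mathcal H_{b'+b''}$ and $\mathcal H_{b'-b''}$ have equal probability. If both occur, then $\mathcal H_{b'}$ or $\mathcal H_{b''}$ occurs, because $|x+x'|+|x-x'|=2\max(|x|,|x'|)$. Therefore
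$$
2P_X(\mathcal H_b^c)\ge P_X(\mathcal H_{b'}^c)-P_X(\mathcal H_{b''})\ge1/3-C\varepsilon-o(1).
$$
The right side exceeds $2/7$ when $\varepsilon$ is small. ∎

*Proof of Theorem 2.* We prove the upper bounds, then the lower bound for the overlap, and then the lower bound for arbitrary vectors.

*Step 1: upper bounds.* Any sequence of models from $\Theta_n$ satisfies (C-i) and (C-ii). Its $\beta_j$ and $\gamma_j$ differ from the values at $s=0$ by factors tending to one uniformly in $j$. Theorem 1 therefore holds uniformly on $\Theta_n$ with the same $Q$. This gives the upper bound in (i). The statistics $\check\omega e^{\sigma d}$, with $d$ deterministic, give the upper bound in (ii).

On $\Theta_n^0$, let $\omega_0=\check\omega$ in Case I and $\omega_0=\check\omega\exp(-\kappa\hat U_0/\sqrt n)$ in Case II. Note that $\sigma_0/\sigma\to1$ in Case I, and that $Q_0/\sigma_0\Rightarrow\mathcal L$ in both cases. Lemmas A.3, A.4 and A.6 show that
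$$
\text{the conditional law of }\log(\omega/\omega_0)/\sigma_0\text{ given }X\text{ converges to }\mathcal L.\tag{B.3}
$$
So $\omega_0^{-1/2}\hat h$ and $\omega_0e^{\sigma_0d}$ give the upper bounds in (iii).

*Step 2: lower bounds for the overlap.* For any statistic $\omega^\circ$, the difference $\log\omega^\circ-\log\omega_0$ is fixed given $X$. The translates of $\rho$ are uniformly bounded and Lipschitz. Hence (B.3) proves the lower bound for the overlap in (iii). It also proves (ii) in Case I.

For Case II we use the local Bayes argument of Hájek (1972). Let $P_s$ be the joint law of $(H,X)$ with first eigenvalue $e^{s/\sqrt n}$. For fixed $s$, under $P_0$,
$$
\log\frac{dP_s}{dP_0}=\frac{s(\theta-n)}{2\sqrt n}-\frac{s^2}4+o_P(1)=\log(Z_{0s}Z_{1s})+o_P(1),
$$
where
$$
Z_{0s}=\exp\Big(\frac{\nu_*s\hat U_0}2-\frac{\nu_*s^2}4\Big),\qquad Z_{1s}=\exp\Big(\frac{\nu_*sU_1}2-\frac{(1-\nu_*)s^2}4\Big).
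$$
Write $\kappa_*=\lim\kappa$ and $\sigma_*^2=\lim n\sigma^2=\Gamma_{22}+2\kappa_*^2/\nu_*$. For any sequence of statistics $\omega^\circ$, Lemmas A.3 and A.6 give
$$
\log(\omega/\omega^\circ)/\sigma=U_2/\sigma_*-\Delta+o_P(1),
$$
where $\Delta$ is a function of $X$.

Under the limit law $N_2(0,\Gamma)$ of $(U_1,U_2)$, the factor $Z_{1s}$ has mean one. Tilting by it shifts $U_2$ by $\nu_*s\Gamma_{12}/2=\kappa_*s$. Fix $L>0$. Truncate $Z_{1s}$ from above, apply Lemma A.6(b), and then remove the truncation. Since $\rho\ge0$, the risk under $P_s$ is at least
$$
E_0\Big[1_{\{|\hat U_0|\le L\}}Z_{0s}\,\rho\Big(\frac{\Gamma_{22}^{1/2}g+\kappa_*s}{\sigma_*}-\Delta\Big)\Big]-o(1),\tag{B.4}
$$
where $g\sim N(0,1)$ is independent of $X$.

Integrate (B.4) over $s\sim N(0,v)$. Dominated convergence applies because $Z_{0s}\le\exp(\nu_*L^2/4)$ on $\{|\hat U_0|\le L\}$. The prior mass of $\{|s|>\log n\}$ tends to zero. As a function of $s$, the product of $Z_{0s}$ and the prior density is a multiple $m(\hat U_0)$ of a normal density with variance $(\nu_*/2+1/v)^{-1}$. The Bayes risk is therefore at least
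$$
E_0\{m(\hat U_0);|\hat U_0|\le L\}\ \inf_dE\rho(c_vg-d)-o(1),\qquad c_v^2=\frac{\Gamma_{22}+\kappa_*^2/(\nu_*/2+1/v)}{\sigma_*^2}.
$$
The function $m$ has mean one under $N(0,2/\nu_*)$, the limit law of $\hat U_0$. Let $n\to\infty$, then $L\to\infty$, and then $v\to\infty$. Since $c_v\to1$, this proves (ii).

*Step 3: arbitrary vectors.* Let $\rho_K(x)=\min(x^2,K)$, and work under $P_s$ for fixed $s$. For a vector statistic $b$, write $b^Th=a+t$, where $a=(b^T\hat h)(\hat h^Th)$. Then $t$ is the inner product of $h$ with a vector in $\hat h^\perp$.

By the sign symmetry of the posterior distribution, the risk of $b$ is the expectation of
$$
\bar\rho=\frac12\sum_\pm\rho_K\Big(\frac{(a\pm t)^2-1}\sigma\Big).
$$
If $\bar\rho<K/2$, neither term is truncated, and
$$
\sigma^2\bar\rho=(a^2+t^2-1)^2+4a^2t^2=(a^2-1)^2+t^2(t^2+6a^2-2).\tag{B.5}
$$

Consider the event $\mathcal E=\{(b^T\hat h)^2\check\omega\ge1/2\}$, which is determined by $X$. Since $\omega/\check\omega\to1$ in probability, we may assume that $a^2\ge1/3$ on $\mathcal E$ and $a^2\le3/5$ on $\mathcal E^c$.

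On $\mathcal E$, (B.5) gives
$$
\bar\rho\ge\rho_{K/2}\{(a^2-1)/\sigma\}=\rho_{K/2}\{\log(a^2)/\sigma\}+o(1).
$$
On $\mathcal E^c$, the inequality $\bar\rho<K/2$ forces $t^2\ge1/3$. By (B.5) with $a$ and $t$ interchanged, it then forces $|t^2-1|\le\sigma\sqrt K$. Lemma B.1 therefore gives $E(\bar\rho;\mathcal E^c)\ge(K/14)P(\mathcal E^c)-o(1)$.

Define $\omega^\circ=(b^T\hat h)^{-2}$ on $\mathcal E$ and $\omega^\circ=1$ on $\mathcal E^c$. We have shown that, under each $P_s$,
$$
E\rho_K\Big(\frac{(b^Th)^2-1}\sigma\Big)\ge E\rho_{K/14}\Big(\frac{\log(\omega/\omega^\circ)}\sigma\Big)-o(1).
$$
The Bayes bounds of Step 2 now give
$$
\mathcal R_K(b)\ge\inf_dE\rho_{K/14}(Q/\sigma-d)-o(1).
$$

The variable $Q/\sigma$ has mean zero, variance one and fourth moment at most $15$. For $|d|\le4$, the last expectation is thus at least $1-C_0/K$, with $C_0$ absolute. For $|d|>4$ and $K\ge56$, it is at least $3$ by Chebyshev's inequality. Taking $C_0\ge56$ proves (i). The same argument with $s=0$ and $\sigma_0$ completes (iii). ∎

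*Proof of Theorem 3.* Apply Lemma B.1 to $b=b(X)$ and take expectations. The inequality $|\log|b^Th||\ge\varepsilon$ implies $|(b^Th)^2-1|\ge1-e^{-2\varepsilon}$, which gives the result. ∎
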